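# The Aronsson equation for sup F(x, u, Du) with F Lipschitz and either level convex or coercive

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be open and let $F(x,y,z)$ be continuous on $\Omega\times\mathbb R\times\mathbb R^n$. For a locally Lipschitz function $u$ and an open set $V$, put
$$H(u;V)=\operatorname*{ess\,sup}_{x\in V}F(x,u(x),Du(x)).$$
We call $u$ an *absolute minimizer* if $H(u;V)\le H(v;V)$ whenever $V\Subset\Omega$ is open, $v$ is Lipschitz on $\overline V$, and $v=u$ on $\partial V$. How little need be assumed of $F$ for every absolute minimizer to satisfy
$$F_z(x,u,Du)\cdot D\big[F(x,u,Du)\big]=0\,? \tag{$*$}$$
What replaces $(*)$ when $F$ is not differentiable, or has no convexity in $z$?

Aronsson [1, Theorem 9] considered $n=1$ and $F\in C^1$, coercive in $z$, with $F_z$ of the same sign as $z$. He proved that $u\in C^1$ and that $F(x,u,u')$ is locally constant where $F_z\ne0$. In [2] he allowed the minimum point of $F(x,y,\cdot)$ to vary.

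In several variables, $(*)$ is understood in the viscosity sense, following Jensen [12] and Barron, Jensen and Wang [7]. Call $F$ *level convex* if all the sets $\{z:F(x,y,z)\le M\}$ are convex. The most general Euclidean derivations of $(*)$ known to us cover these cases:

- $F\in C^2$ is level convex (Crandall [9]; see [14] for vector fields);
- $F\in C^1$ is either convex in $z$, or level convex and independent of $y$ (Crandall, Wang and Yu [10]);
- $F=F(z)$ is convex, and its set of minimum points is nonempty and bounded with empty interior. Here $F_z$ is read as the subdifferential (Armstrong, Crandall, Julin and Smart [5, Appendix A]).

Our main result is Theorem 1 in section 4. It contains these cases and gives the following in every dimension.

1. If $F$ is level convex and differentiable, then $(*)$ holds in the viscosity sense. This includes the level convex $C^1$ functions depending on $y$, and the derivative need not even be continuous.
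2. If $F$ is level convex and locally Lipschitz, then $(*)$ holds with Clarke's generalized gradient in place of the gradient.
3. If $F$ is locally Lipschitz and coercive in $z$, locally uniformly in $(x,y)$, then no convexity is needed: $u$ satisfies, in the same sense, the equation of the level convex envelope of $F$.

In section 2 we derive from absolute minimality a comparison property which survives blow-up. In section 3 we analyse the blow-up limits. Alexandrov's theorem, applied to a convex conjugate, reduces them to functions equal to $0$ on a subspace and to $-\infty$ elsewhere, and these are handled by a separation argument.

Section 5 is a complement for $n=1$. There both conclusions of Aronsson's theorem are proved for vector-valued $u$ without differentiability of $F$, assuming that $F$ is Lipschitz in $y$ and is coercive, strictly level convex and non-degenerate in $z$. Section 6 shows that the envelope cannot be dispensed with, and that $(*)$ can fail for Hölder continuous $F$.

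## 2. A comparison property of absolute minimizers

In sections 2 and 4 we assume:

1) $F$ is continuous;

2) either $F$ is level convex, or $F(x,y,z)\to+\infty$ as $|z|\to\infty$, locally uniformly in $(x,y)$.

### 2 A. The level convex envelope

**Definition:** Writing co for the convex hull, we set
$$F^\flat(x,y,z)=\inf\Big\{\max_{\zeta\in A}F(x,y,\zeta):\ A\subset\mathbb R^n\text{ finite},\ z\in\operatorname{co}A\Big\}.$$

Thus $F^\flat\le F$, with equality if $F$ is level convex. Taking unions of sets $A$ shows that $F^\flat$ is level convex.

**Lemma 1:** *$F^\flat$ is finite and continuous. It is locally Lipschitz if $F$ is.*

*Proof:* Only the coercive case needs an argument. Let $P=(x,y,z)$ and $P'=(x',y',z')$ range over a compact set. In the definition of $F^\flat(P)$ we need only use sets $A$ on which $F(x,y,\cdot)\le F(P)$, and these lie in a fixed ball. Hence $F^\flat(P)$ is finite. The translate $A+z'-z$ may be used for $P'$. Therefore $F^\flat(P')\le F^\flat(P)+\mu(|P'-P|)$, where $\mu$ is the modulus of continuity of $F$ on a fixed compact set. ∎

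The role of this envelope in relaxation is well known; see for instance [15]. The next lemma is a variant of the usual pyramid construction for differential inclusions.

**Lemma 2:** *Let $B\subset\Omega$ be a closed ball, let $\psi$ be $C^1$ near $B$, and let $\varepsilon>0$. There is a Lipschitz function $v$ on $B$ such that $\psi\le v\le\psi+\varepsilon$ and*
$$F(x,v,Dv)\le F^\flat(x,\psi,D\psi)+\varepsilon\quad\text{a.e. in }B.$$

*Proof:* Denote the right side by $g(x)$; it is continuous. For $c\in B$, the open set $\{z:F(c,\psi(c),z)<g(c)\}$ contains a finite set whose convex hull contains $D\psi(c)$. After replacing each point by the vertices of a small cube centred at it, $D\psi(c)$ is interior to the hull.

By continuity and compactness, there are $\rho>0$ and finite sets $A_c$ $(c\in B)$, only finitely many of them distinct, such that for $x\in B$ with $|x-c|\le\rho$:

a) $\operatorname{co}A_c$ contains the ball of radius $\rho$ about $D\psi(x)$;

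b) $F(x,y,z)<g(x)$ if $z\in A_c$ and $|y-\psi(x)|\le\rho$.

Put $k_c(x)=\psi(c)+\max_{z\in A_c}z\cdot(x-c)$. By a) and the mean value theorem,
$$\rho|x-c|\le k_c(x)-\psi(x)\le L|x-c|\qquad(x\in B,\ |x-c|\le\rho),$$
with $L$ independent of $c$. Choose $0<\sigma<\rho$ with $L\sigma<\min(\varepsilon,\rho,\rho^2/2)$, and a finite set $\mathcal N\subset B$ that has a point within distance $\sigma$ of every point of $B$. Define
$$v(x)=\min\{k_c(x):c\in\mathcal N,\ |x-c|<\rho\}.$$
Then $\psi\le v\le\psi+L\sigma$, and any $c$ attaining the minimum satisfies $|x-c|<\rho/2$. Hence, within distance $\rho/4$ of any $x_0\in B$, the function $v$ is the minimum of the fixed family $\{k_c:c\in\mathcal N,\ |x_0-c|<3\rho/4\}$.

So $v$ is Lipschitz and piecewise affine. For almost every $x$ we have $Dv(x)\in A_c$ for some $c$ with $|x-c|<\rho$, and b) gives the assertion. ∎

### 2 B. Subminimal functions

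**Definition:** Let $U\subset\mathbb R^n$ be open and let $\Phi$ be continuous on $U\times\mathbb R\times\mathbb R^n$. An upper semicontinuous function $w:U\to[-\infty,\infty)$ is *$\Phi$-subminimal* if it has the following property. Suppose that

- $B\subset U$ is a closed ball, $\psi$ and $\chi$ are $C^1$ near $B$, and $w<\psi$ on $\partial B$;
- $x_1\in B$, $w(x_1)>\psi(x_1)$, and $w-\chi$ has a local maximum at $x_1$.

Then there is $x_2\in B$ such that $w(x_2)\ge\psi(x_2)$ and
$$\Phi(x_1,w(x_1),D\chi(x_1))\le\Phi(x_2,\psi(x_2),D\psi(x_2)). \tag{1}$$

The property passes to open subsets of $U$. If $w$ is $\Phi$-subminimal, two further rules follow directly from the definition.

(R1) If $\varphi\in C^1(U)$, then $w-\varphi$ is subminimal for $\Phi(x,y+\varphi(x),z+D\varphi(x))$.

(R2) If $r>0$ and $k\in\mathbb R$, then $r^{-2}w(x_0+rx)$ is subminimal for $r^{-1}[\Phi(x_0+rx,r^2y,rz)-k]$.

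**Lemma 3:** *An absolute minimizer $u$ for $F$ is $F^\flat$-subminimal.*

*Proof:* Take $B,\psi,\chi,x_1$ as in the definition. Let $M$ be the maximum of $F^\flat(x,\psi,D\psi)$ on the compact set $\{x\in B:u\ge\psi\}$. Let $0<\varepsilon<u(x_1)-\psi(x_1)$ and take $v$ from Lemma 2.

The set $V=\{x\in B:u>v\}$ is open, contains $x_1$, and lies in $\{u\ge\psi\}$. Also $u=v$ on $\partial V$. Therefore
$$F^\flat(x,u,Du)\le H(u;V)\le H(v;V)\le M+\varepsilon\quad\text{a.e. in }V.$$
Since $Du$ is bounded near $x_1$, it belongs almost everywhere near $x_1$ to the closed convex set
$$K=\{z:F^\flat(x_1,u(x_1),z)\le M+2\varepsilon\}.$$

It follows, as in [9], that $D\chi(x_1)\in K$. Indeed, otherwise there are a vector $e$ and a number $m$ with $z\cdot e\le m<D\chi(x_1)\cdot e$ for all $z\in K$. For small $t>0$ we would then have
$$mt\ge u(x_1)-u(x_1-te)\ge\chi(x_1)-\chi(x_1-te)=t\,D\chi(x_1)\cdot e+o(t),$$
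which is impossible. Letting $\varepsilon\to0$ gives (1). ∎

For a sequence of functions $w_j$, we use the upper relaxed limit of Barles and Perthame [6]:
$$(\limsup{}^*w_j)(x)=\limsup_{j\to\infty,\ x'\to x}w_j(x').$$
It is upper semicontinuous.

**Lemma 4:** *Suppose that:*

1) *$w_j\le0$ is $\Phi_j$-subminimal on $U_j$, and every compact subset of $\mathbb R^n$ lies in $U_j$ for large $j$;*

2) *$\Phi_j\to\Phi$ uniformly on compact sets.*

*Then $w=\limsup^*w_j$ is $\Phi$-subminimal on $\mathbb R^n$.*

*Proof:* Take $B,\psi,\chi,x_1$ for $w$. Adding $|x-x_1|^2$ to $\chi$, we may assume that $x_1$ is the only maximum point of $w-\chi$ in a closed ball $B'\subset B$ centred at $x_1$.

Pass to a subsequence along which $w_j(x_j')\to w(x_1)$ for some $x_j'\to x_1$. Let $s_j$ maximize $w_j-\chi$ on $B'$. Then $\liminf(w_j-\chi)(s_j)\ge(w-\chi)(x_1)$, so every limit point of $s_j$ maximizes $w-\chi$ on $B'$. Hence $s_j\to x_1$ and $w_j(s_j)\to w(x_1)$.

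For large $j$ we have $w_j(s_j)>\psi(s_j)$ and, by compactness, $w_j<\psi$ on $\partial B$. So there are $t_j\in B$ with $w_j(t_j)\ge\psi(t_j)$ and
$$\Phi_j(s_j,w_j(s_j),D\chi(s_j))\le\Phi_j(t_j,\psi(t_j),D\psi(t_j)).$$
Any limit point $x_2$ of $t_j$ satisfies $w(x_2)\ge\psi(x_2)$ and (1). ∎

## 3. The limiting case $\Phi=G(x,z)$

The variable $y$ disappears under blow-up, so we first study functions $G(x,z)$ on $\mathbb R^n\times\mathbb R^n$.

For a nonempty compact convex set $C$, let $h_C(v)=\max_{c\in C}c\cdot v$. When $C\subset\mathbb R^n\times\mathbb R^n$, we write its points as $(b,a)$. We call $G$ *$C$-Lipschitz* if
$$G(x,z)-G(x',z')\le h_C(x-x',z-z')\quad\text{for all }x,z,x',z'.$$
We call $C$ *negative* if $a\cdot b<0$ for all $(b,a)\in C$.

If $G$ is $C$-Lipschitz and $X$ is a symmetric matrix, then $G(x,z+Xx)$ is $C_X$-Lipschitz, where
$$C_X=\{(b+Xa,a):(b,a)\in C\}.$$
If $C$ is negative, then so is $C_X$ whenever $X\le0$. By compactness, the same holds for $X=\delta I$ with $\delta>0$ small.

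**Lemma 5:** *Let $E$ be a linear subspace of $\mathbb R^n$. Suppose that:*

1) *$G$ is $C$-Lipschitz, and its restriction to $E\times E^\perp$ is linear;*

2) *the function $w$ equal to $0$ on $E$ and to $-\infty$ elsewhere is $G$-subminimal.*

*Then $C$ is not negative.*

*Proof:* Write $G(x,z)=\beta\cdot x+\alpha\cdot z$ on $E\times E^\perp$, with $\beta\in E$ and $\alpha\in E^\perp$. Apply (1) with $B=\{|x|\le2\}$, $\psi=|x|^2-1$, $x_1=0$ and $\chi=z\cdot x$, where $z\in E^\perp$. This bounds $\alpha\cdot z$ from above independently of $z$. Hence $\alpha=0$.

Suppose that $C$ is negative. Let $\Pi$ be the orthogonal projection onto $E$, and consider the compact convex set
$$\mathcal D=\{(\Pi b-\beta,\ a-\Pi a,\ a\cdot\beta):(b,a)\in C\}\subset E\times E^\perp\times\mathbb R.$$
If the first two components vanish, the third equals $a\cdot b<0$. So $\mathcal D$ is disjoint from the ray $\{(0,0,t):t\ge0\}$.

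Strict separation gives $(e,\eta,\lambda)\in E\times E^\perp\times[0,\infty)$ having negative scalar product with every point of $\mathcal D$. As $\mathcal D$ is compact, we may increase $\lambda$ slightly and then normalize to $\lambda=1$. Thus, for some $c>0$,
$$h_C(e,\eta+\beta)\le\beta\cdot e-c.$$
For $x\in E$ and $t>0$ this yields
$$G(x,t(\eta+\beta))\le G(x-te,0)+t\,h_C(e,\eta+\beta)\le\beta\cdot x-ct. \tag{2}$$
If $\beta=0$, then (2) contradicts $G(0,t\eta)=0$.

If $\beta\ne0$, apply (1) with
$$B=\{|x|\le2|\beta|\},\quad\psi=t\big[\tfrac12(|x|^2-|\beta|^2)+\eta\cdot x\big],\quad\chi=0,\quad x_1=\theta\beta,$$
where $0<\theta<1$. The resulting point $x_2$ lies in $E$ and has $|x_2|\le|\beta|$. Therefore $\beta\cdot x_2\le|\beta|^2-\frac12|x_2-\beta|^2$. If $L$ is a Lipschitz constant of $G$, then (1) and (2) give
$$\theta|\beta|^2\le G(x_2,t(\eta+x_2))\le\beta\cdot x_2-ct+Lt|x_2-\beta|\le|\beta|^2-ct+\tfrac12L^2t^2.$$
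Letting $\theta\to1$ and taking $t$ small, we reach a contradiction. ∎

We next use two classical results.

*Alexandrov's theorem* [16, Theorem 14.25]. Let $f:\mathbb R^n\to\mathbb R$ be convex. At almost every $q_0$, it is differentiable and there is a symmetric matrix $S\ge0$ such that, as $q\to0$,
$$f(q_0+q)=f(q_0)+Df(q_0)\cdot q+\tfrac12q\cdot Sq+o(|q|^2),$$
and all subgradients of $f$ at $q_0+q$ equal $Df(q_0)+Sq+o(|q|)$.

*Stepanov's theorem* [11, 3.1.9]. A function $\gamma:\mathbb R^n\to\mathbb R$ is differentiable at almost every point $q_0$ at which $\gamma(q_0+q)-\gamma(q_0)=O(|q|)$.

**Lemma 6:** *Suppose that $G$ is $C$-Lipschitz, that $w$ is $G$-subminimal on $\mathbb R^n$, and that $w\le0=w(0)$. Then $C$ is not negative.*

*Proof:* Suppose that $C$ is negative. By (R1) we may replace $w$, $G$, $C$ by $w-\frac\delta2|x|^2$, $G(x,z+\delta x)$, $C_{\delta I}$, with $\delta>0$ small. So we may assume that $w\le-\frac\delta2|x|^2$. Then
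$$f(q)=\max_x\,\big(w(x)-q\cdot x\big)$$
is finite and convex. For each $q$ choose a maximum point $x(q)$. The vector $-x(q)$ is a subgradient of $f$ at $q$.

Put $\gamma(q)=G(x(q),q)$. Wherever Alexandrov's expansions hold, we have $\gamma(q_0+q)-\gamma(q_0)=O(|q|)$. By Stepanov's theorem we can fix such a point $q_0$ at which $\gamma$ is also differentiable. With $x_0=x(q_0)$, replace $w$ and $G$ by
$$w(x_0+x)-w(x_0)-q_0\cdot x\quad\text{and}\quad G(x_0+x,q_0+z)-G(x_0,q_0).$$
The new $w$ is nonpositive and is subminimal for the new $G$, which is $C$-Lipschitz and vanishes at the origin. For the corresponding $f$, $x(q)$ and $\gamma$ we have, with $S\ge0$ and some vector $m$,
$$f(q)=\tfrac12q\cdot Sq+o(|q|^2),\qquad x(q)=-Sq+o(|q|),\qquad\gamma(q)=m\cdot q+o(|q|). \tag{3}$$

Put $w_r(x)=r^{-2}w(rx)$ and $G_r(x,z)=r^{-1}G(rx,rz)$. Choose $r_j\downarrow0$ such that $G_{r_j}$ converges locally uniformly to a $C$-Lipschitz function $G_0$. By (R2) and Lemma 4, $w_0=\limsup^*w_{r_j}$ is $G_0$-subminimal.

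For all $x$ and $q$ we have $w_r(x)\le r^{-2}f(rq)+q\cdot x$, with equality at $x=x(rq)/r$. Also $G_r(x(rq)/r,q)=\gamma(rq)/r$. Hence (3) gives
$$w_0(x)\le\tfrac12q\cdot Sq+q\cdot x,\qquad w_0(-Sq)=-\tfrac12q\cdot Sq,\qquad G_0(-Sq,q)=m\cdot q. \tag{4}$$

Let $E$ be the range of $S$. Let $T\ge0$ be the symmetric matrix that inverts $S$ on $E$ and vanishes on $E^\perp$. Taking $q\in E^\perp$ in (4) shows that $w_0=-\infty$ off $E$. Taking $q=-Tx$ shows that $w_0(x)=-\frac12x\cdot Tx$ on $E$.

Thus $w_0+\frac12x\cdot Tx$ equals $0$ on $E$ and $-\infty$ elsewhere. By (R1) it is subminimal for $G_1(x,z)=G_0(x,z-Tx)$, which is $C_{-T}$-Lipschitz. If $(x,z)\in E\times E^\perp$, then $q=z-Tx$ satisfies $-Sq=x$, so that
$$G_1(x,z)=m\cdot(z-Tx).$$
Hence $G_1$ is linear on $E\times E^\perp$. Since $C_{-T}$ is negative, this contradicts Lemma 5. ∎

**Remark:** Combining linear perturbations with Alexandrov's theorem is familiar from Jensen's maximum principle for semiconvex functions. Here $w$ is only upper semicontinuous, so we choose a generic slope $q_0$ rather than a generic point.

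## 4. The equation satisfied by absolute minimizers

**Definition:** A nonempty compact convex set $\Gamma\subset\mathbb R^n\times\mathbb R\times\mathbb R^n$ is a *gradient set* of $\Phi$ at $P$ if, as $P',P''\to P$,
$$\Phi(P')-\Phi(P'')\le h_\Gamma(P'-P'')+o\big(|P'-P|+|P''-P|\big). \tag{5}$$

If $\Phi$ is differentiable at $P$, then $\{D\Phi(P)\}$ is a gradient set.

If $\Phi$ is Lipschitz near $P$, then Clarke's generalized gradient $\partial\Phi(P)$ is a gradient set. This is the convex hull of all limits of $D\Phi(P_j)$ with $P_j\to P$. Inequality (5) follows from Lebourg's mean value theorem and the upper semicontinuity of $\partial\Phi$; see [8, Chapter 2].

**Theorem 1:** *Let $F$ satisfy conditions* 1 *and* 2 *of section* 2*, and let $u$ be an absolute minimizer for $F$. Suppose that:*

a) *$\varphi$ is $C^2$ near $x_0\in\Omega$, and $u-\varphi$ has a local maximum at $x_0$;*

b) *$\Gamma$ is a gradient set of $F^\flat$ at $P=(x_0,u(x_0),D\varphi(x_0))$.*

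*Then there is $(\xi,\tau,a)\in\Gamma$ such that*
$$a\cdot\big(\xi+\tau D\varphi(x_0)+D^2\varphi(x_0)\,a\big)\ge0. \tag{6}$$
*At a local minimum, the same holds with the inequality reversed.*

*Proof:* Adding a constant to $\varphi$, we may assume that $\varphi(x_0)=u(x_0)$ and that $u\le\varphi$ in a neighbourhood of $x_0$. We restrict $u$ to this neighbourhood. Put $p=D\varphi(x_0)$, $X=D^2\varphi(x_0)$ and
$$C=\{(\xi+\tau p+Xa,\ a):(\xi,\tau,a)\in\Gamma\}.$$
This set is compact and convex, and we must show that it is not negative.

By Lemma 3, (R1) and (R2), the function $w_r(x)=r^{-2}(u-\varphi)(x_0+rx)$ is subminimal for
$$\Phi_r(x,y,z)=\frac{F^\flat\big(x_0+rx,\ \varphi(x_0+rx)+r^2y,\ D\varphi(x_0+rx)+rz\big)-F^\flat(P)}{r}.$$
Uniformly for bounded $(x,y,z)$, the point at which $F^\flat$ is evaluated equals
$$P+r\,(x,\ p\cdot x,\ Xx+z)+o(r).$$
So (5) gives, uniformly on bounded sets as $r\to0$,
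$$\Phi_r(x,y,z)-\Phi_r(x',y',z')\le h_C(x-x',z-z')+o(1). \tag{7}$$

Since $\Phi_r(0,0,0)=0$, a diagonal argument gives $r_j\downarrow0$ such that $\Phi_{r_j}$ converges at all rational points. By (7), it converges locally uniformly to a function $G(x,z)$ that is independent of $y$ and $C$-Lipschitz.

By Lemma 4, $w=\limsup^*w_{r_j}$ is $G$-subminimal. We have $w\le0=w(0)$, because the same is true of each $w_r$. Lemma 6 now proves (6).

At a local minimum, apply this result to $-u$, $-\varphi$ and $F(x,-y,-z)$, using the gradient set $\{(\xi,-\tau,-a):(\xi,\tau,a)\in\Gamma\}$. ∎

Together with Lemma 1, the theorem gives the three statements of the introduction.

**Corollary:** *Let $u$ be an absolute minimizer for $F$.*

1) *If $F$ is level convex and differentiable, then $u$ is a viscosity solution of $(*)$. That is, for $\varphi\in C^2$,*
$$F_z\cdot\big(F_x+F_y\,D\varphi+D^2\varphi\,F_z\big)\ge0$$
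*at local maxima of $u-\varphi$, and the reverse inequality holds at local minima. The derivatives of $F$ are evaluated at $(x,u(x),D\varphi(x))$.*

2) *If $F$ is level convex and locally Lipschitz, the conclusions of Theorem* 1 *hold with $\Gamma=\partial F(P)$.*

3) *If $F$ is locally Lipschitz and tends to $+\infty$ with $|z|$, locally uniformly in $(x,y)$, they hold with $\Gamma=\partial F^\flat(P)$.*

**Remark:** Parts 1 and 2 require no coercivity. For convex $F=F(z)$, Clarke's gradient is the subdifferential, and part 2 gives the equation of [5].

## 5. Continuity of the derivative when $n=1$

Let $I$ be an interval and let $F$ be defined on $I\times\mathbb R^N\times\mathbb R^N$, with $N\ge1$. As in [1], a locally Lipschitz map $u:I\to\mathbb R^N$ is now called an absolute minimizer if it minimizes $H(\,\cdot\,;J)$, for its own end values, on every compact interval $J\subset I$. We assume:

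A) $F$ is continuous, and on every compact set it is Lipschitz in $y$, uniformly in $(x,z)$.

B) $F\to+\infty$ as $|z|\to\infty$, locally uniformly in $(x,y)$, and
$$F(x,y,(1-t)z+tz')<\max\big(F(x,y,z),F(x,y,z')\big)\qquad(z\ne z',\ 0<t<1).$$
Thus $F(x,y,\cdot)$ has a unique minimum point $\omega(x,y)$.

C) If $z_0\ne\omega(x_0,y_0)$, there are a vector $e$ and $t_0>0$ such that $F(x,y,z+te)\le F(x,y,z)-t$ for $0\le t\le t_0$ and all $(x,y,z)$ near $(x_0,y_0,z_0)$.

Condition C holds if $F\in C^1$ and $F_z\ne0$ for $z\ne\omega$. So the hypotheses of [1, Theorem 9] imply A–C. Condition C also holds whenever $F$ is convex in $z$: take for $e$ a large multiple of $\omega(x_0,y_0)-z_0$.

The use of the maximum principle for this problem is due to Aronsson [3, 4], who obtained the $C^1$ regularity of vector-valued absolute minimizers for smooth $F$ in [4]. We follow his idea, using the following nonsmooth form of the principle.

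*Clarke's theorem* [8, Chapter 3]. Let $Y_*$ solve $Y'\in\mathcal K(x,Y)$ on $[\alpha,\beta]$. Assume that, in a tube about $Y_*$, the sets $\mathcal K(x,Y)$ are nonempty, compact, convex and uniformly bounded. Assume also that they are continuous in the Hausdorff metric, and Lipschitz in $Y$ uniformly in $x$. Suppose that $Y_*$ minimizes $c\cdot Y(\beta)$ among solutions in the tube whose end values lie in affine subspaces $S_\alpha$ and $S_\beta$.

Put $h(x,Y,Q)=\max\{Q\cdot Z:Z\in\mathcal K(x,Y)\}$. Then there are $\lambda\ge0$ and an absolutely continuous $Q$, not both zero, such that $Q(\alpha)\perp S_\alpha$, $Q(\beta)+\lambda c\perp S_\beta$, and almost everywhere
$$(-Q',Y_*')\in\partial_{Y,Q}h(x,Y_*,Q),\qquad Q\cdot Y_*'=h(x,Y_*,Q).$$

**Theorem 2:** *Let $F$ satisfy* A–C *and let $u$ be an absolute minimizer. Then:*

1) *$u\in C^1(I)$;*

2) *$F(x,u,u')$ is constant near every point at which $u'\ne\omega(x,u)$;*

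3) *if in addition $I$ is open, $F\in C^2$ and $F_{zz}$ is positive definite, then $u\in C^{1,1/2}_{\rm loc}(I)$.*

*Proof:* Fix $x_0\in I$. Put $y_0=u(x_0)$, $m_0=\min_zF(x_0,y_0,z)$ and $J_r=I\cap[x_0-r,x_0+r]$. The limit $M_0=\lim_{r\downarrow0}H(u;J_r)$ exists and is at least $m_0$.

Suppose first that $M_0=m_0$. Since the minimum point is unique,
$$\operatorname*{ess\,sup}_{J_r}|u'-\omega(x_0,y_0)|\to0.$$
So all difference quotients of $u$ in $J_r$ tend uniformly to $\omega(x_0,y_0)$. Hence $u'(x_0)=\omega(x_0,y_0)$, and $u'$ is continuous at $x_0$ relative to the set where it exists.

Suppose next that $M_0>m_0$. For $(x,y,M)$ near $(x_0,y_0,M_0)$, the sets
$$K(x,y,M)=\{z:F(x,y,z)\le M\}$$
are nonempty, compact, convex and uniformly bounded. Apply C, with a finite covering, on the compact set $\{z:|F(x_0,y_0,z)-M_0|\le\frac12(M_0-m_0)\}$. We find a constant $L$ such that, for small $t\ge0$, every point of $K(x,y,M+t)$ is within distance $Lt$ of $K(x,y,M)$. By A, it follows that in a neighbourhood of $(x_0,y_0,M_0)$ the map $K$ is continuous, and uniformly Lipschitz in $(y,M)$.

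Take $r$ small, and write $J_r=[\alpha,\beta]$ and $M_*=H(u;J_r)$. The pair $(u,M_*)$ minimizes $M(\beta)$ among nearby solutions of
$$v'\in K(x,v,M),\qquad M'=0,\qquad v(\alpha)=u(\alpha),\quad v(\beta)=u(\beta).$$
Apply Clarke's theorem and write $Q=(p,q)$. Here $h=\max\{p\cdot z:z\in K(x,y,M)\}$, whose Lipschitz constant in $(y,M)$ is at most $L'|p|$ for some $L'$. Therefore
$$|(p',q')|\le L'|p|,\qquad q(\alpha)=0,\qquad q(\beta)=-\lambda.$$
If $p$ had a zero, Gronwall's inequality would give $p\equiv0$, $q\equiv0$ and $\lambda=0$. So $p$ never vanishes.

For $p\ne0$, condition B shows that $p\cdot z$ has a unique maximum point $Z(x,y,M,p)$ on $K(x,y,M)$. This point depends continuously on its arguments and satisfies $F(x,y,Z)=M$. Since $u'=Z(x,u,M_*,p)$ almost everywhere, $u\in C^1(J_r)$ and $F(x,u,u')=M_*$ on $J_r$.

The two cases together prove 1 and 2.

For 3, put $\zeta(x)=F_z(x,u,u')$. A point with $\zeta\ne0$ falls under the second case. There $Z$ and a multiplier $\mu>0$ solve $F_z=\mu p$, $F=M$. By the implicit function theorem they are $C^1$ functions of $(x,y,M,p)$, and differentiating $F=M$ gives $h_y=-F_y/\mu$. Hence $p'=F_y/\mu$. So $u$ is $C^2$ on $\{\zeta\ne0\}$, and for some scalar function $\kappa$,
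$$\zeta'=F_y+\kappa\zeta,\qquad F_x+F_y\cdot u'+\zeta\cdot u''=0. \tag{8}$$

On a compact subinterval of $I$, the first equation gives $u''=\kappa F_{zz}^{-1}\zeta+O(1)$. The second then gives $\kappa\,\zeta\cdot F_{zz}^{-1}\zeta=O(1)$. Thus $|\kappa||\zeta|^2$ is bounded, and so is $|\zeta||\zeta'|$.

The continuous function $|\zeta|\zeta$ therefore has a bounded derivative off its zero set, so it is Lipschitz. It follows that $\zeta\in C^{0,1/2}_{\rm loc}$. Since $F_{zz}$ is uniformly positive definite on compact sets, $u'\in C^{0,1/2}_{\rm loc}$ as well. ∎

**Remark:** The exponent $1/2$ is sharp, by [1, Example 6]. The system (8) is the one studied by Katzourakis [13], who constructed absolutely minimizing generalized solutions of it for a class of $F$ that are radial in $z$ about $\omega$.

## 6. Examples

**Example 1:** In part 3 of the Corollary, $F^\flat$ cannot be replaced by $F$, even for a polynomial.

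Let $n=1$ and $F=(z^2-1)^2$. The function $u=|x|$ is an absolute minimizer, since $F(u')=0$ almost everywhere. The function $\varphi=x/2+x^2$ touches it from below at $0$, but
$$F_z(1/2)^2\,\varphi''(0)=9/2>0.$$
The envelope vanishes on $[-1,1]$, so its equation is satisfied at this contact.

**Example 2:** The envelope of a coercive polynomial need not be differentiable. Thus the nonsmooth part of Theorem 1 is relevant also to smooth $F$.

Let $n=2$ and
$$F=z_1^2(z_1^2-1)^2+x_1z_1^2+z_2^2,\qquad m(x_1)=\min_t\big[t^2(t^2-1)^2+x_1t^2\big].$$
The set $\{z:F\le M\}$ is symmetric in $z_1$, and its projection on the second axis is the interval $\{z_2:z_2^2+m(x_1)\le M\}$. Hence
$$F^\flat(x,y,(0,z_2))=z_2^2+m(x_1)=z_2^2+\min(0,x_1)+O(x_1^2),$$
which has a corner at $x_1=0$.

**Example 3:** If $F$ is only Hölder continuous in $y$, then $(*)$ can fail even when both its factors exist classically.

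Let $n=N=1$ and
$$F=|z+1|+x+3|y|^{1/2}.$$
We claim that $u\equiv0$ is an absolute minimizer. On $[\alpha,\beta]$ we have $H(u)=1+\beta$. Suppose that $v(\alpha)=v(\beta)=0$ and $H(v)\le1+\beta-\varepsilon$, where $0<\varepsilon<\beta-\alpha$. With $s=\beta-\varepsilon-x$, we have
$$v'\le s-3|v|^{1/2}\quad\text{a.e.}$$
Where $s\ge0$ and $v>s^2$, this gives $v'\le-2s=(s^2)'$. So $v\le s^2$ on $[\alpha,\beta-\varepsilon]$, and in particular $v(\beta-\varepsilon)\le0$. On the rest of the interval $v'<0$ almost everywhere, which contradicts $v(\beta)=0$. This proves the claim.

Along $u$ we have $F=1+x$ and $F_z=1$, so the left side of $(*)$ equals $1$. Conditions B and C hold, with $\omega=-1$. Hence part 2 of Theorem 2 also fails if the Lipschitz condition in A is replaced by a Hölder condition with exponent $1/2$.
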